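# A Short Proof of the Accuracy–Memory Tradeoff for Compositional Online Learning with Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bedi, Koppel, Rajawat and Sanyal introduced Compositional Online Learning with Kernels (COLK) to minimize a nonlinear function of an expectation over a reproducing kernel Hilbert space (RKHS). Their main theorem bounds the mean-square error for strongly convex objectives under constant step-sizes. It concludes that accuracy $\delta$ is reached with $O(\delta^{-1}\log(1/\delta))$ samples and $O(\delta^{-2p})$ stored points in dimension $p$. We give a self-contained proof of about one page, with constants no larger than theirs. It uses no projected gradients and no covering argument, and for small step-sizes it needs no boundedness assumption on the iterates. Two of its estimates also give the non-convex rate. Separately, we show that the time-uniform memory bound used in the original proof is false for the stated compression rule, and that it holds after a small change to that rule.

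## I. Introduction

This work concerns stochastic programs in which one expectation is nested inside another and the unknown is a function. Such problems arise in risk-sensitive learning and policy evaluation. For vector-valued unknowns, Wang, Fang and Liu [2] analyzed a method that maintains a running estimate of the inner expectation. Bedi, Koppel, Rajawat and Sanyal [1] carried this method to an RKHS. Their algorithm, COLK, corrects the running estimate by a momentum term. Following [3], it also compresses each iterate by kernel orthogonal matching pursuit (KOMP) [4].

We take the main theorem of [1] to be its Theorem 2, the tradeoff between accuracy and memory for strongly convex objectives. The proof in [1] is the only one we know. It rewrites compression as a gradient error of size $\epsilon/\alpha$, carries this error through a two-part descent lemma, and controls it by assuming bounded iterates. The memory claim comes from a separate theorem, which rests on a least-squares analysis of KOMP and a covering bound from [5].

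The closest related analyses are Euclidean and do not treat compression of kernel expansions. Chen, Sun and Yin [6] study the same momentum estimate with a Lyapunov function, for smooth non-convex problems. Shen and Chen [7] obtain strongly convex rates for coupled recursions under additional smoothness. Ajalloeian and Stich [8] treat smooth objectives with a gradient bias that is bounded by hypothesis.

Our contributions are to:

- prove the main theorem directly (Theorem 1, Appendix A). Compression is an orthogonal projection, so it adds at most $2\epsilon\|f^\star\|$ to the squared error, wherever the iterate lies. The memory claim follows by counting samples.
- derive the non-convex rate from the same estimates (Theorem 2).
- disprove the time-uniform memory bound [1, Thm. 1], and restore it for a modified rule (Proposition 1). The proof of Theorem 1 does not use this result.

Table I compares the two proofs.

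| Task | Proof in [1] | This work |
|---|---|---|
| Compression error | Projected gradient, Prop. 1, Lemma 2 | One identity, (12) |
| Bounded iterates | Assumed | Not needed if $\alpha\lambda\le1$ |
| Inner expectation | Lemma 1, then unrolling | Same idea, reproved in (10) |
| Memory | Lemma 4, Thm. 1, covering bound of [5] | $M_t\le t$ |

*Table I. Ingredients of the proof of the main theorem.*

Several ideas used here are not new. The variance estimate for the momentum update appears in [9], [1] and [6]. Expanding the squared distance to the optimizer is the standard analysis of stochastic gradient descent. Charging projection error to the norm of the comparator goes back at least to the Projectron [10]. That regularization keeps kernel iterates bounded is used in [11] and [3].

**Notation:** Euclidean and RKHS norms are both written $\|\cdot\|$. For a random vector, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The samples drawn before time $t$ generate $\mathcal F_t$, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$.

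## II. Compositional Stochastic Programming in RKHS

Let $\mathcal H$ be an RKHS with kernel $\kappa$ on a subset of $\mathbb R^p$, $p\ge1$. Let $\xi$ and $\theta$ be independent random variables indexing differentiable maps $h_\xi:\mathbb R\to\mathbb R^m$ and $\ell_\theta:\mathbb R^m\to\mathbb R$. We abbreviate $h_\xi(f(\xi))$ to $h_\xi(f)$, and likewise for $h'_\xi$. The problem is to minimize

$$R(f)=J(f)+\frac\lambda2\|f\|^2,\qquad J(f)=\mathbb E\,\ell_\theta(H(f)),\qquad H(f)=\mathbb E\,h_\xi(f).$$

The chain rule and the reproducing property give

$$\nabla R(f)=\mathbb E\big[\langle h'_\xi(f),\ell'_\theta(H(f))\rangle\,\kappa(\xi,\cdot)\big]+\lambda f. \tag{1}$$

If $J$ is convex and $\lambda>0$, then $R$ has a unique minimizer $f^\star$, and monotonicity of $\nabla J$ gives

$$\langle f-f^\star,\nabla R(f)\rangle\ge\lambda\|f-f^\star\|^2. \tag{2}$$

## III. The Algorithm

### A. Quasi-gradient Step

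Fix step-sizes $\alpha>0$ and $\beta\in(0,1)$. Start from $f_{-1}=f_0=0$ and a vector $g_0\in\mathbb R^m$. At time $t\ge0$, COLK draws a fresh sample $(\xi_t,\theta_t)$ and computes

$$g_{t+1}=(1-\beta)\big(g_t-h_{\xi_t}(f_{t-1})\big)+h_{\xi_t}(f_t), \tag{3}$$

$$\tilde f_{t+1}=f_t-\alpha v_t,\qquad v_t=V_t\,\kappa(\xi_t,\cdot)+\lambda f_t,\qquad V_t=\langle h'_{\xi_t}(f_t),\ell'_{\theta_t}(g_{t+1})\rangle. \tag{4}$$

### B. Compression Step

The iterate $f_t$ is a combination of the functions $\kappa(d,\cdot)$, with $d$ in a dictionary $D_t$ that is initially empty. Its size $M_t$ is the *model order*.

After $\xi_t$ is appended, KOMP deletes points one at a time. The *cost* of a deletion is the distance from $\tilde f_{t+1}$ to the span of the kernel functions that would remain. KOMP makes a cheapest deletion as long as its cost is at most the budget $\epsilon\ge0$. Then $f_{t+1}$ is the orthogonal projection of $\tilde f_{t+1}$ onto the remaining span.

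Theorems 1 and 2 use only three immediate consequences of this definition:

$$\|f_{t+1}\|\le\|\tilde f_{t+1}\|,\qquad \|f_{t+1}-\tilde f_{t+1}\|\le\epsilon,\qquad M_t\le t. \tag{5}$$

## IV. Convergence Analysis

The assumptions are those of [1], in the form in which its proofs use them. All constants in them are positive.

**Assumption 1.** $\kappa(u,u)\le U^2$ for all $u$.

**Assumption 2.** $\mathbb E_t\|h'_{\xi_t}(f_t)\|^2\le G_h^2$, and $\mathbb E\|\ell'_\theta(u)\|^2\le G_\ell^2$ for all $u$.

**Assumption 3.** Almost surely, $\ell'_\theta$ is $L_\ell$-Lipschitz.

**Assumption 4.** Almost surely, $f\mapsto h_\xi(f)$ is $L_h$-Lipschitz. Moreover, $\mathbb E_t\|h_{\xi_t}(f_t)-H(f_t)\|^2\le\sigma_\delta^2$.

The bounds in Assumption 2 are printed without squares in [1] but used there with squares. A fifth assumption in [1], $\|\ell'_\theta\|\le C_\ell$, implies the second bound with $G_\ell=C_\ell$.

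Set $G=UG_hG_\ell$, $B=UG_hL_\ell$ and $\Delta=\|g_0-H(0)\|$. We work under either of the following conditions, the second of which is assumed in [1]:

$$\alpha\lambda\le1,\ \text{ with }\sigma:=2G;\qquad\text{or}\qquad \sup_t\|f_t\|\le K,\ \text{ with }\sigma:=G+\lambda K. \tag{6}$$

**Strongly Convex Objectives.** We first state the main theorem.

**Theorem 1.** *Suppose that Assumptions 1–4 and (6) hold, that $J$ is convex, and that $\lambda=L_\ell U^2G_h^2\alpha/\beta+\lambda_0$ with $0<\lambda_0<1/\alpha$. Let $Z_1,\dots,Z_4$ be positive numbers satisfying*

$$Z_1\ge\frac{\sigma^2(1+4L_\ell L_h^2)}{\lambda_0},\quad Z_2\ge\frac{2L_\ell\sigma_\delta^2}{\lambda_0},\quad Z_3\ge\frac{2\|f^\star\|}{\lambda_0},\quad Z_4\ge\frac{4L_\ell L_h^2}{\lambda_0}. \tag{7}$$

*(i) With $\rho=\min\{\alpha\lambda_0,\beta\}$, for every $T\ge0$,*

$$\begin{aligned}\mathbb E\|f_T-f^\star\|^2\le{}&(1-\alpha\lambda_0)^T\|f^\star\|^2+Z_1\alpha+Z_2\frac{\beta^2}{\alpha}+Z_3\frac\epsilon\alpha+Z_4\frac{\epsilon^2}\alpha\\&+L_\ell\Delta^2\beta T(1-\rho)^T.\end{aligned} \tag{8}$$

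*(ii) Fix $\lambda_0$ and the $Z_i$. For sufficiently small $\delta>0$, take*

$$\alpha=\frac{\delta}{5Z_1},\qquad\beta=\frac{\delta}{5\sqrt{Z_1Z_2}},\qquad\epsilon\le\frac{\delta^2}{25Z_1Z_3}.$$

*There is $T_\delta=O(\delta^{-1}\log(1/\delta))$ such that $\mathbb E\|f_T-f^\star\|^2\le\delta$ for all $T\ge T_\delta$. Throughout the first $T_\delta$ iterations, $M_t\le T_\delta\le(5Z_3/\delta)^{2p}$.*

The proof is in Appendix A. To recover [1, Thm. 2], recall its constants:

$$\lambda_0Z_1=\sigma_f^2(1+2L_h^2L_\ell U^2),\quad\lambda_0Z_2=2L_\ell U^2\sigma_\delta^2,\quad\lambda_0Z_3=2(K+S),\quad\lambda_0Z_4=4L_h^2L_\ell U^2.$$

Here $S\ge\|f^\star\|$ and $\sigma_f^2=4U^2(G_h^2G_\ell^2+\lambda^2K^2)$. The estimates in [1] tacitly take $U\ge1$, for instance when bounding $\|\kappa(\xi,\cdot)\|$ by $U^2$. With that normalization $\sigma_f^2\ge2(G+\lambda K)^2$, so these constants satisfy (7).

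The proof in [1] also sets the initial estimation error to zero by convention. This is the case $\Delta=0$, in which the last term of (8) vanishes and we obtain the inequality of [1]. For other initializations, that inequality needs a correction.

**Example 1 (Initial error).** Take $\kappa\equiv1$, $h(f)=f+1$, $\ell(u)=\sqrt{1+(u-1)^2}$, $g_0=0$, $\beta=\alpha$ and $\epsilon=0$. Then $f^\star=0$ and $g_{t+1}-1=f_t-(1-\alpha)^{t+1}$. Without its last term, (8) would give $\sup_t|f_t|=O(\sqrt\alpha)$ as $\alpha\to0$. But then each of the first $\lfloor1/\alpha\rfloor$ steps would raise $f_t$ by at least a fixed multiple of $\alpha$, a contradiction.

**Non-Convex Objectives.** The hypotheses below are also used in the proof of [1, Thm. 3], which requires $4\alpha B^2\le\beta$.

**Theorem 2.** *Suppose that Assumptions 1–4 and (6) hold with $\lambda\ge0$, that $R$ is bounded below with $L_R$-Lipschitz gradient, and that $\alpha B^2\le\beta$. Then*

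$$\frac1T\sum_{t<T}\mathbb E\|\nabla R(f_t)\|^2=O\Big(\frac1{\alpha T}+\frac{\beta^2}\alpha+\alpha+\frac{\epsilon^2}{\alpha^2}\Big).$$

The proof is in Appendix B. With $\alpha,\beta\asymp\delta$ and $\epsilon=O(\delta^{3/2})$, accuracy $\delta$ takes $T=O(\delta^{-2})$ steps. For $p\ge2$, the count $M_t\le T$ gives the memory bound $O(\delta^{-p})$ of [1, Thm. 3]. For $p=1$ we obtain that bound only for the modified rule below, with $\epsilon\asymp\delta^{3/2}$.

**Model Order over an Unbounded Horizon.** Theorem 1 bounds the memory needed to reach accuracy $\delta$. The argument in [1] passes through a stronger claim: for a Lipschitz kernel on a compact set, $M_t=O((\alpha/\epsilon)^{2p})$ at all times [1, Thm. 1].

The proof of that claim treats the dictionary as a separated set. However, KOMP can spend its budget on old points and then keep a new point that it could have deleted cheaply. The claim fails, even for the scaling $\epsilon\asymp\alpha^2$ of Theorem 1(ii).

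**Proposition 1.** *(i) Fix $\lambda,C>0$ and put $\epsilon=C\alpha^2$. There is a convex problem with $p=1$, satisfying Assumptions 1–4 with bounded $\ell'_\theta$ and a nonnegative Lipschitz kernel on $[0,3]$, with the following property. Along a sequence of step-sizes $\alpha_q\to0$, $q=2,4,8,\dots$, COLK satisfies $\sup_tM_t\ge q(\alpha/\epsilon)^2$ with positive probability.*

*(ii) Modify KOMP so that it first deletes the newest point if this costs at most $\epsilon$, and then continues as before. If $\kappa$ is Lipschitz on a compact subset of $\mathbb R^p$, $|V_t|\le V$ and $\epsilon>0$, then $\sup_tM_t=O(1+(\alpha/\epsilon)^{2p})$.*

The proof is in Appendix C. Part (ii) is the packing argument of [5], and its hypotheses on $\kappa$ and $V_t$ are those used in [1]. The modified rule satisfies (5), so Theorems 1 and 2 apply to it as well.

## V. Conclusion

The accuracy–memory theorem for COLK follows from a variance estimate, the expansion of a square, and a count of the samples. Over the horizon of that theorem, its memory bound holds for any pruning rule. Over an unbounded horizon the order of deletions matters. Our counterexample uses a specially constructed kernel, and we leave open whether the original rule obeys the time-uniform bound for particular kernels such as the Gaussian.

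## Appendix A: Proof of Theorem 1

*Step length.* Averaging first over $\theta_t$, which is independent of $(f_t,g_{t+1},\xi_t)$, gives $\|V_t\kappa(\xi_t,\cdot)\|_2\le G$. If $\alpha\lambda\le1$, then (4) and (5) give $\|f_{t+1}\|_2\le(1-\alpha\lambda)\|f_t\|_2+\alpha G$, so $\lambda\|f_t\|_2\le G$ by induction. In either case of (6), therefore,

$$\|v_t\|_2\le\sigma,\qquad\|f_{t+1}-f_t\|_2\le\alpha\sigma+\epsilon. \tag{9}$$

*Inner expectation.* Let $e_t=g_{t+1}-H(f_t)$, so that $\|e_{-1}\|=\Delta$. Update (3) says that $e_t=(1-\beta)e_{t-1}+(u_t-\mathbb E_tu_t)$, where

$$u_t=\beta\big(h_{\xi_t}(f_t)-H(f_t)\big)+(1-\beta)\big(h_{\xi_t}(f_t)-h_{\xi_t}(f_{t-1})\big).$$

By Assumption 4 and (9), $\|u_t\|_2\le s:=\beta\sigma_\delta+L_h(\alpha\sigma+\epsilon)$. Centering does not increase this norm, and the centered term is orthogonal to the $\mathcal F_t$-measurable $e_{t-1}$. Hence $\|e_t\|_2^2\le(1-\beta)\|e_{t-1}\|_2^2+s^2$, and by induction

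$$\beta\|e_t\|_2^2\le s^2+\beta(1-\beta)^{t+1}\Delta^2. \tag{10}$$

*Descent.* Replacing $g_{t+1}$ by $H(f_t)$ changes $v_t$ by at most $UL_\ell\|h'_{\xi_t}(f_t)\|\,\|e_t\|$. By (1), the resulting vector has conditional mean $\nabla R(f_t)$. So for any square-integrable $\mathcal F_t$-measurable $y$, Cauchy–Schwarz and Assumption 2 give

$$\mathbb E\langle y,v_t\rangle\ge\mathbb E\langle y,\nabla R(f_t)\rangle-B\|y\|_2\|e_t\|_2. \tag{11}$$

By (5), compression changes the squared error by

$$\|f_{t+1}-f^\star\|^2-\|\tilde f_{t+1}-f^\star\|^2=\|f_{t+1}\|^2-\|\tilde f_{t+1}\|^2+2\langle\tilde f_{t+1}-f_{t+1},f^\star\rangle\le2\epsilon\|f^\star\|. \tag{12}$$

Put $x_t=\|f_t-f^\star\|_2$. Expand $\|f_t-f^\star-\alpha v_t\|^2$ and apply (2), (9), (11) and (12):

$$\begin{aligned}x_{t+1}^2&\le(1-2\alpha\lambda)x_t^2+2\alpha Bx_t\|e_t\|_2+\alpha^2\sigma^2+2\epsilon\|f^\star\|\\&\le(1-\alpha\lambda_0)x_t^2+L_\ell\beta\|e_t\|_2^2+\alpha^2\sigma^2+2\epsilon\|f^\star\|.\end{aligned}$$

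The second line uses $2Bx_t\|e_t\|_2\le\lambda x_t^2+B^2\|e_t\|_2^2/\lambda$. It also uses $\lambda\ge\lambda_0$ and $\alpha B^2/\lambda\le L_\ell\beta$, which hold by the choice of $\lambda$. Inserting (10) and iterating gives

$$x_T^2\le(1-\alpha\lambda_0)^T\|f^\star\|^2+\frac{L_\ell s^2+\alpha^2\sigma^2+2\epsilon\|f^\star\|}{\alpha\lambda_0}+L_\ell\Delta^2\beta T(1-\rho)^T.$$

Since $s^2\le2\beta^2\sigma_\delta^2+4L_h^2(\alpha^2\sigma^2+\epsilon^2)$, this proves (i).

*Complexity.* In (ii), the ratios $\alpha/\beta$ and $\beta/\rho$ do not depend on $\delta$, and $\rho\asymp\delta$. The $Z_1$, $Z_2$ and $Z_3$ terms of (8) are each at most $\delta/5$, and the $Z_4$ term is $O(\delta^3)$. The other two terms total $O(e^{-\rho T/2})$, which is at most $\delta/5$ from some $T_\delta=O(\delta^{-1}\log(1/\delta))$ onward. Finally, $M_t\le t$ by (5), and $T_\delta=o(\delta^{-2p})$ because $p\ge1$. ∎

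## Appendix B: Proof of Theorem 2

Estimates (9)–(11) use neither convexity nor the choice of $\lambda$. Put $n_t=\|\nabla R(f_t)\|_2$ and $Q=\frac{L_R}2(\alpha\sigma+\epsilon)^2$. Smoothness, (5), (9), and (11) with $y=\nabla R(f_t)$ give

$$\begin{aligned}\mathbb ER(f_{t+1})-\mathbb ER(f_t)&\le-\alpha n_t^2+(\alpha B\|e_t\|_2+\epsilon)n_t+Q\\&\le-\frac\alpha2n_t^2+\alpha B^2\|e_t\|_2^2+\frac{\epsilon^2}\alpha+Q.\end{aligned}$$

Use $\alpha B^2\le\beta$ and (10), and sum over $t<T$:

$$\frac1T\sum_{t<T}n_t^2\le\frac{2(R(0)-\inf R+\Delta^2)}{\alpha T}+\frac{2(s^2+Q)}\alpha+\frac{2\epsilon^2}{\alpha^2}.$$

The claim follows because $s^2+Q=O(\beta^2+\alpha^2+\epsilon^2)$ and $\alpha<B^{-2}$. ∎

## Appendix C: Proof of Proposition 1

**Part (i).** Take $h_\xi(f)=f(\xi)$ and $\ell_\theta(u)=\theta u$, with $\theta$ uniform on $\{\pm1\}$. Then $J=0$ and $V_t=\theta_t$. For a bounded kernel and $\alpha\lambda\le1$, we have $\|f_t\|\le U/\lambda$ on every sample path, so the assumptions hold.

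Put $r=\epsilon/\alpha=C\alpha$, $c=1-\alpha\lambda$ and $F=f/\epsilon$. A sample with feature vector $r\psi$ replaces $F$ by $cF\pm\psi$, after which KOMP runs with budget $1$. We call $\psi$ an *atom*.

*The kernel.* For each $q=2,4,8,\dots$ we choose $\alpha=\alpha_q\le q^{-2}$ small enough for the estimates below. Let $k=q^2(q+2)$ and $\gamma=(q^2+\frac12)^{-1/2}$. Let $n$ be the power of two in $[qr^{-2},2qr^{-2})$.

Take orthonormal vectors $a_0,\dots,a_k,b_1,\dots,b_n$, using mutually orthogonal spaces for different $q$. The atoms are

$$2a_j\ \ (1\le j\le k),\qquad z=\frac\gamma2a_0+(2-\gamma)\sum_{j=1}^ka_j,\qquad\frac{b_i}q\ \ (1\le i\le n),\qquad y_I=\sqrt\alpha\Big(a_0+\sum_{i\in I}b_i\Big),$$

where $I$ ranges over the $2n-1$ dyadic intervals of $\{1,\dots,n\}$. All their inner products are nonnegative.

Let $\mu(\psi)$ be the largest inner product of $\psi$ with an atom. Then $\mu(b_i/q)=q^{-2}$ and $\mu(y_I)\le2\alpha|I|+\sqrt\alpha$. For small $\alpha$, therefore,

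$$r^2\sum_\psi\mu(\psi)\le O_q(r^2)+2q\big(q^{-2}+2\alpha(1+\log_2n)+2\sqrt\alpha\big)\le\frac3q.$$

Since $\sum_q3/q=3$, we can assign disjoint open intervals in $[0,3]$ to the atoms for all $q$, giving $\psi$ length $r^2\mu(\psi)$. On that interval set $\phi(x)=\chi(x)\,r\psi$, where $\chi$ is the symmetric tent function of height $1$. Elsewhere set $\phi=0$.

The kernel $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$ is nonnegative. In each variable it is a sum of disjointly supported tents of slope at most $2$, so it is Lipschitz. Let $\xi$ give positive probability to the midpoint of every interval. Then every finite sequence of signed atoms has positive probability.

*The sample sequence.* Fix $q$ and put $\omega=1+1/(2q)$. We use $n$ rounds and maintain the following invariant. After round $i$, the dictionary consists of $b_1/q,\dots,b_i/q$, and $\langle F,b_l\rangle\ge\omega$ for all $l\le i$.

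Each round has at most $N=k+q+3+\log_2n$ steps. Since $1-c^N=O_q(\alpha\log(1/\alpha))$, for small $\alpha$ we have

$$c^N\omega>1,\qquad c^N(\omega+\sqrt\alpha)\ge\omega. \tag{13}$$

Round $i$ begins with three phases whose atoms are orthogonal to $b_1,\dots,b_{i-1}$. By (13), the earlier atoms cost more than $1$ to delete, so we may ignore them. We first compute with $c=1$.

1. Add $2a_1,\dots,2a_k$. Nothing is deleted.
2. Add $-z$, obtaining $\gamma\sum_{j\ge1}a_j-\frac\gamma2a_0$. Deleting $z$ costs $\gamma/2$, while deleting any $2a_j$ costs $\gamma/\sqrt{(2-\gamma)^2+\gamma^2/4}>\gamma/2$. So $z$ goes first. Exactly $q^2$ of the atoms $2a_j$ follow, since $(q^2+\frac14)\gamma^2<1<(q^2+\frac54)\gamma^2$.
3. Add $b_i/q$ a total of $q+1$ times. Duplicate copies are deleted at no cost. The $b_i$ component is always at least $1/q>\gamma$, and $q^2\gamma^2<1<(q^2+1)\gamma^2$. So each step deletes exactly $q^2$ of the atoms $2a_j$ and keeps $b_i/q$.

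Now no atom $2a_j$ remains, and $\langle F,b_i\rangle=1+1/q>\omega$. The number of steps so far depends only on $q$. All comparisons are strict, except among duplicates or among the interchangeable $a_j$. By continuity, the same conclusion holds, with $\langle F,b_i\rangle\ge\omega$, when $c$ is close enough to $1$.

To finish the round, partition $\{1,\dots,i\}$ into at most $1+\log_2n$ dyadic intervals $I$, and add each $y_I$ in turn. Each of these steps compresses a vector $\sum_{l\le i}w_lb_l+y_I$ with all $w_l>1$. Deleting $y_I$ costs $\sqrt\alpha\le1/2$, while deleting $b_l/q$ costs at least $w_l/\sqrt2$. So $y_I$ goes first, which raises $w_l$ by $\sqrt\alpha$ for $l\in I$. Any further deletion costs more than $1$.

By (13), the invariant is restored. After round $n$, the model order is $n\ge q(\alpha/\epsilon)^2$.

**Part (ii).** Let $L_\kappa$ be a Lipschitz constant of $\kappa$ in each variable. Since $f_t$ lies in the span of the old dictionary, $\xi_t$ survives the first test only if, for every $d\in D_t$,

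$$\epsilon<\alpha V\|\kappa(\xi_t,\cdot)-\kappa(d,\cdot)\|\le\alpha V\sqrt{2L_\kappa\|\xi_t-d\|}.$$

By induction, dictionary points are more than $\eta=\epsilon^2/(2L_\kappa\alpha^2V^2)$ apart, so the balls of radius $\eta/2$ around them are disjoint. If the domain lies in a ball of radius $A$, comparing volumes gives $M_t\le(1+2A/\eta)^p$. ∎

## References

[1] A. S. Bedi, A. Koppel, K. Rajawat, and P. Sanyal, "Nonparametric compositional stochastic optimization for risk-sensitive kernel learning," arXiv:1902.06011.

[2] M. Wang, E. X. Fang, and H. Liu, "Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions," *Math. Program.*, vol. 161, 2017.

[3] A. Koppel, G. Warnell, E. Stump, and A. Ribeiro, "Parsimonious online learning with kernels via sparse projections in function space," *J. Mach. Learn. Res.*, vol. 20, 2019.

[4] P. Vincent and Y. Bengio, "Kernel matching pursuit," *Mach. Learn.*, vol. 48, 2002.

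[5] Y. Engel, S. Mannor, and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[6] T. Chen, Y. Sun, and W. Yin, "Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization," arXiv:2008.10847.

[7] H. Shen and T. Chen, "A single-timescale analysis for stochastic approximation with multiple coupled sequences," arXiv:2206.10414.

[8] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051.

[9] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," in *Proc. NeurIPS*, 2019.

[10] F. Orabona, J. Keshet, and B. Caputo, "Bounded kernel-based online learning," *J. Mach. Learn. Res.*, vol. 10, 2009.

[11] J. Kivinen, A. J. Smola, and R. C. Williamson, "Online learning with kernels," *IEEE Trans. Signal Process.*, vol. 52, 2004.
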